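\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\est}{\widehat\beta}
\newcommand{\hw}{\widehat w}
\newcommand{\tp}{^{\top}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}
\title{$\ell_1$ Penalized Negative Binomial Regression Needs No Square-Root Sparsity Condition on Almost Every Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fixed design, the known fast rates of $\ell_1$ penalized negative binomial regression (NBR) with $s$ active variables require $s^2\log p\lesssim n$. Under a restricted eigenvalue condition and a moment bound on the linear predictor, we remove this requirement for all supports outside a small exceptional family. The estimator is unchanged, the signs of the coefficients are arbitrary, and no logarithmic factor is lost. Two examples show that exceptional supports are unavoidable, and that random signs do not repair them.
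\end{abstract}

\begin{keyword}
negative binomial regression \sep penalized maximum likelihood \sep fixed design \sep restricted eigenvalue \sep typical supports
\end{keyword}
\end{frontmatter}

\section{Introduction}

Counts recorded in medicine, ecology and economics often vary more than a Poisson law permits. The NBR accounts for the excess with a dispersion parameter \citep{Hilbe}. When the number $p$ of covariates is large compared with the sample size $n$, it is commonly fitted with an $\ell_1$ penalty at a level $\lambda$ of order $\sqrt{(\log p)/n}$.

\citet[Theorem 2.1]{XX} showed that this estimator has $\ell_1$ error $O(\lambda s/\phi_0^2)$ and log-likelihood error $O(\lambda^2s/\phi_0^2)$. Here $s$ is the sparsity and $\phi_0^2$ is a restricted eigenvalue. For covariates bounded by $R$, their theorem assumes
\begin{equation}\label{eq:old}
\lambda s\lesssim \phi_0^2/R ,
\end{equation}
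which amounts to $s^2\log p\lesssim n$. The linear lasso needs no such assumption \citep{BRT}, but it is usual for generalized linear models. It appears in \citet{Bach} for logistic regression, in \citet[Remark 5.6]{GM} for quasi-likelihood, in \citet{ZJ} for the elastic-net NBR, and in \citet{OB} and \citet{Nishiyama} for other $M$-estimators. It can be avoided for independent sub-Gaussian rows \citep{NRWY}. It can also be avoided by keeping the fitted predictors in a region where the loss has curvature bounded below \citep{AG}; see also \citet{ZA} for counts. Neither approach covers the unconstrained estimator on a general fixed design.

Our goal is to show that \eqref{eq:old} is needed only for very few supports. On all the others, both bounds hold under $\lambda\sqrt s\lesssim1$, that is, $s\log p\lesssim n$ (Theorem \ref{thm:main}). When the linear predictor has a bounded empirical fifth moment, they hold with no upper restriction on $\lambda s$ at all (Proposition \ref{prop:free}). Like the theorem of Xie and Xiao, these results are deterministic. On a good support they apply simultaneously to all coefficient vectors and responses that satisfy the hypotheses. Remark \ref{rem:compare} lists what we assume in addition.

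Typical supports, together with random signs, were used by \citet{CP} to analyze the linear lasso under a coherence condition. We assume that the design is well conditioned, and use the support to control the nonlinearity of the loss. The underlying phenomenon is related to the theorems of \citet{Bourgain} and \citet{Talagrand}, which compare norms on the span of a random part of a bounded orthonormal system. Our Lemma \ref{lem:curv} needs no orthogonality and covers vectors with mass outside the selected part. Its proof applies Maurey's empirical method \citep{Pisier} at many scales, as in \citet{RV} and \citet{HR}. It also uses the symmetric polynomial moments of \citet{SSS}.

Section \ref{sec:main} describes the model and states the results. Section \ref{sec:ex} gives the two examples, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$, $\log_+x=\max(\log x,0)$ and $\psi(t)=\min(t^2,|t|)$. The $\ell_q$ norm is $\|\cdot\|_q$, and $\delta_S$ is the restriction of $\delta$ to $S$. For weights $w\in(0,\infty)^n$, a vector $f\in\mathbb R^n$ and $E\subseteq[n]$, put
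\[
\|f\|_w^2=\frac1n\sum_{i=1}^nw_if_i^2,\qquad w(E)=\frac1n\sum_{i\in E}w_i,\qquad \bar w=w([n]).
\]
The \emph{density} of a family $\cB$ of $s$-element subsets of $[p]$ is $|\cB|/\binom ps$.

\section{Model and Main theorems}\label{sec:main}

\subsection{Model and penalized negative binomial regression}

The design $X$ is deterministic, with rows $x_1,\dots,x_n\in\mathbb R^p$. The responses are independent, and $y_i\sim\mathrm{NB}(r,\mu_i)$ has mean $\mu_i=\exp(x_i\tp\beta^*)$ and variance $\mu_i+\mu_i^2/r$. For $\lambda>0$, let $\est$ be any minimizer over $\mathbb R^p$ of $L(\beta)+\lambda\|\beta\|_1$, where
\[
L(\beta)=\frac1n\sum_{i=1}^ng_i(x_i\tp\beta),\qquad g_i(t)=(y_i+r)\log(r+e^t)-y_it .
\]
A minimizer exists because $g_i\ge r\log r$. We set
\[
V=\|\nabla L(\beta^*)\|_\infty,\qquad
\hw_i=g_i''(x_i\tp\beta^*)=\frac{r\mu_i(y_i+r)}{(r+\mu_i)^2},
\]
so that $\delta\tp\nabla^2L(\beta^*)\delta=\|X\delta\|_{\hw}^2$.

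\subsection{Theoretical results}

Fix $c>1$ and $\gamma>(3c+1)/(c-1)$. Throughout, $c_0\in(0,1/9]$ is a sufficiently small constant depending only on $c$ and $\gamma$. Since $\hw$ depends on $\beta^*$ and on the responses, we compare it with fixed reference weights $w\in(0,\infty)^n$. The main choice is a constant vector. Given $R,\phi_0>0$, let
\[
\Lambda=\log\left(e+R^2\bar w/\phi_0^2\right).
\]
This is the logarithm of a condition number, and it does not involve $n$, $p$ or $s$. We use the following conditions.
\begin{itemize}
\item[\textbf{C1}.] $\beta^*$ vanishes outside a set $S$ of size $s$, and $1\le s\le c_0p$.
\item[\textbf{C2}.] $|x_{ij}|\le R$ for all $i$ and $j$.
\item[\textbf{C3}.] $\frac1n\sum_{i}w_i\log_+^4(w_i/\hw_i)\le c_0\phi_0^2/(R^2\Lambda)$.
\item[\textbf{C4}.] $\|X\delta\|_w^2\ge\phi_0^2\|\delta_S\|_2^2$ on the cone $\mathcal C_S=\{\delta:\|\delta_{S^c}\|_1\le\gamma\|\delta_S\|_1\}$.
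\end{itemize}
Condition \textbf{C3} allows some observations to have much less curvature than their reference weights. It is implied by
\begin{itemize}
\item[\textbf{C3$'$}.] $\hw_i\ge w_i$ for all $i$.
\end{itemize}

\begin{thm}\label{thm:main}
Let $X$ satisfy \textbf{C2}, let $1\le s\le c_0p$, and let $\bl>0$ satisfy
\begin{equation}\label{eq:new}
\bl\sqrt{s\Lambda}\le c_0\phi_0^2/R .
\end{equation}
\begin{itemize}
\item[(i)] Put $k=\log^4(es)$. There is a family $\cB$ of $s$-element subsets of $[p]$, determined by $(X,w,s,R,\phi_0,\bl,c,\gamma)$ and of density at most $(s/p)^k$, with the following property. Whenever $S\notin\cB$, conditions \textbf{C1}, \textbf{C3} and \textbf{C4} hold, and $cV\le\lambda\le\bl$, we have
\begin{align}
\|\est-\beta^*\|_1&\le C\lambda s/\phi_0^2,\label{eq:b1}\\
|L(\est)-L(\beta^*)|&\le C\lambda^2s/\phi_0^2,\label{eq:b2}\\
\frac1n\sum_{i=1}^n\hw_i\,\psi\big(x_i\tp(\est-\beta^*)\big)&\le6C\lambda^2s/\phi_0^2,\label{eq:b3}
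\end{align}
where $C=1/c_0$.
\item[(ii)] If \textbf{C3} is replaced by \textbf{C3$'$}, the same holds with $k=c_0\phi_0^2/(R\bl)$.
\end{itemize}
In both cases $\cB$ is empty when $s\le k$.
\end{thm}

Take $w=\hw$ and $\bl=\lambda$ in part (ii). Then $s\le k$ is condition \eqref{eq:old}, and in this case the proof uses neither $s\le c_0p$ nor \eqref{eq:new}. We thus recover the theorem of \citet{XX}, up to the constants and the width of the cone. The new range is $k<s\le k^2/\Lambda$.

Two lemmas accompany the theorem. The first is the main step of its proof. It says that on a typical support the loss keeps its curvature well beyond the $\ell_1$ ball of radius $1/R$. Call $v\in(0,\infty)^n$ \emph{admissible} if it satisfies, in place of $\hw$, condition \textbf{C3} in case (i) or \textbf{C3$'$} in case (ii).

\begin{lem}\label{lem:curv}
In the setting of Theorem \ref{thm:main}, put $M=\bl s/(c_0\phi_0^2)$. There is a family $\cB$ of density at most $(s/p)^k$, empty if $s\le k$, such that the following holds for every $s$-element set $S\notin\cB$ satisfying \textbf{C4}. For all admissible $v$, and all $\delta$ with $\|\delta\|_1=M$ and $\|\delta_S\|_1\ge\frac{c-1}{2c}M$,
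\[
\frac1n\sum_{i=1}^nv_i\psi(x_i\tp\delta)>6\bl M .
\]
\end{lem}

The second is a standard Bernstein bound, which supplies a penalty level. It is the only result in this section that uses the law of the responses.

\begin{lem}\label{lem:lambda}
For $\alpha\in(0,1)$ and any $\beta^*$, under \textbf{C2}, we have $\mathbb P(\lambda\ge cV)\ge1-\alpha$ if
\begin{equation}\label{eq:lambda}
\lambda=cR\left(\sqrt{\frac{2r\log(2p/\alpha)}n}+\frac{\log(2p/\alpha)}n\right).
\end{equation}
\end{lem}

With constant reference weights, the upper restriction on $\lambda$ disappears.

\begin{prop}\label{prop:free}
Let $X$ satisfy \textbf{C2}, let $1\le s\le c_0p$, and fix $r,\phi,B>0$. There are a constant $C'=C'(c,\gamma,r,R,\phi,B)$ and a family $\cB$ of density at most $(s/p)^{\log^4(es)}$ with the following property. Suppose that $S\notin\cB$, that \textbf{C1} holds, and that
\begin{equation}\label{eq:plain}
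\frac1n\|X\delta\|_2^2\ge\phi^2\|\delta_S\|_2^2\ \text{ on }\mathcal C_S,\qquad
\frac1n\sum_{i=1}^n|x_i\tp\beta^*|^5\le B^5 .
\end{equation}
Then for every response vector and every positive $\lambda\ge cV$,
\[
\|\est-\beta^*\|_1\le C'\lambda s,\qquad |L(\est)-L(\beta^*)|\le C'\lambda^2s,
\]
and the left side of \eqref{eq:b3} is at most $6C'\lambda^2s$. For the choice \eqref{eq:lambda}, these bounds hold with probability at least $1-\alpha$.
\end{prop}

\begin{rem}\label{rem:order}
Keep the constants fixed, let $\log p\le n$, and use \eqref{eq:lambda}. The $\ell_1$ error is then $O(s\sqrt{(\log p)/n})$, and the likelihood and prediction errors are $O(s(\log p)/n)$, as for the linear lasso. The latter two vanish as soon as $s=o(n/\log p)$, whereas \eqref{eq:old} stops at $s\asymp\sqrt{n/\log p}$. In the new range the $\ell_1$ bound does not tend to zero, but the error per active coefficient remains $O(\sqrt{(\log p)/n})$. If $\max_i|x_i\tp\beta^*|$ is bounded and $s(\log p)/n$ is small, part (ii) lowers the exceptional density to $(s/p)^k$ with $k\asymp\sqrt{n/\log p}$.
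\end{rem}

\begin{rem}\label{rem:compare}
Besides $S\notin\cB$, Proposition \ref{prop:free} asks for three things that \citet{XX} do not: $s\le c_0p$, the moment bound in \eqref{eq:plain}, and a cone wider than their $\gamma=(c+1)/(c-1)$. On a given cone our eigenvalue condition is the weaker one. Indeed, $\E\hw_i\le r$, so if their Hessian condition holds with probability at least $1/2$, ours holds with $\phi^2=\phi_0^2/(2r)$. Densities are relative to all $\binom ps$ supports. The eigenvalue condition is needed only at $S$, and in the form used by \citet{BRT} it holds at every $S$.
\end{rem}

\section{Two examples}\label{sec:ex}

Both examples have $r=1$ and use Sylvester's Hadamard matrices. The first shows that exceptional supports occur once \eqref{eq:old} fails by a constant factor, even for an orthogonal design. It also shows that the exponent $k$ in Theorem \ref{thm:main}(ii) has the best possible order.

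\begin{prop}\label{prop:sharp}
Let $X$ consist of the first $p$ columns of the Sylvester matrix of order $n$. Then \textbf{C2} and \textbf{C4} hold for every $S$, with $R=1$ and $w_i=\phi_0^2=1/2$. Let $0<\lambda\le1$ and $12/\lambda\le s\le p/2$. There is a family of density at least $(s/p)^{12/\lambda}$ such that, for each member $S$ and each $b>0$, some $\beta^*$ with support $S$ gives
\[
\|\est-\beta^*\|_1\ge b\quad\text{for every response vector.}
\]
For large $b$, the responses $y_i=\lceil\mu_i\rceil$ satisfy \textbf{C3$'$} and $\lambda\ge cV$.
\end{prop}

The model of \citet{CP} also has random signs. The second example shows that random signs on a fixed support do not yield \eqref{eq:b1}.

Let $h_1=\one,h_2,\dots,h_s$ be the rows of the Sylvester matrix of order $s$. Fix $\nu\in(1/2,1)$ and $\alpha$, and put $m=\lceil s^\nu\rceil$ and $p=n=2ms$. Take $\lambda$ from \eqref{eq:lambda} with $R=2$, and put $a=(\lambda s^2)^{-1/2}$. On $S=[s]$, the design has $m$ copies of each of the $2s$ rows $\pm h_l+a\one$. Its other columns are zero.

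\begin{prop}\label{prop:signs}
For this design, let $\beta^*_S=\epsilon/\sqrt s$ with $\epsilon$ uniform on $\{-1,1\}^s$, and let $\beta^*_{S^c}=0$. For large $s$, \textbf{C2} holds, and \eqref{eq:plain} holds with probability at least $0.99$ for $\phi=1$ and an absolute constant $B$. Nevertheless,
\[
\|\est-\beta^*\|_1/(\lambda s)\to\infty\quad\text{in probability as }s\to\infty .
\]
\end{prop}

Here $s\asymp n^{1/(1+\nu)}$, so the failure occurs at exponents arbitrarily close to $1/2$.

\section{Conclusion}\label{sec:conc}

On a bounded fixed design with a restricted eigenvalue, and for predictors with a bounded fifth moment, the $\ell_1$ penalized NBR has the rates of the linear lasso on almost every support. The square-root sparsity condition is needed only for a small family of supports. The proof of Theorem \ref{thm:main} uses the loss only through $|g_i'''|\le g_i''$, so that theorem also holds for logistic and Poisson regression. We have not optimized the constants, and $C'$ grows exponentially in a power of $B$. We do not know whether the wider cone is necessary.

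\appendix
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:free}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start from the self-concordance bound of \citet{Bach}, as do \citet{XX}. Since $|g_i'''|\le g_i''$, we have $g_i''(x_i\tp\beta^*+t)\ge\hw_ie^{-|t|}$. Integrating twice and using $e^{-|t|}-1+|t|\ge\psi(t)/e$ gives
\[
L(\beta^*+d)-L(\beta^*)\ge-V\|d\|_1+\frac1{en}\sum_i\hw_i\psi(x_i\tp d).
\]
Also, $\|\beta^*+d\|_1-\|\beta^*\|_1\ge\|d\|_1-2\|d_S\|_1$. Let $d$ lie on the segment from $0$ to $\est-\beta^*$. By convexity, the penalized objective at $\beta^*+d$ is at most its value at $\beta^*$. As $V\le\lambda/c$, we obtain
\begin{equation}\label{eq:basic}
\frac1{en}\sum_i\hw_i\psi(x_i\tp d)+\frac{c-1}c\lambda\|d\|_1\le2\lambda\|d_S\|_1 .
\end{equation}
In particular, $\|d_S\|_1\ge\frac{c-1}{2c}\|d\|_1$ and $\frac1n\sum_i\hw_i\psi(x_i\tp d)\le6\lambda\|d\|_1$.

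Take $\cB$ and $M$ from Lemma \ref{lem:curv}. If \eqref{eq:b1} fails, we can choose $d$ with $\|d\|_1=\lambda M/\bl$. Put $\delta=(\bl/\lambda)d$. Then $\|\delta\|_1=M$ and $\|\delta_S\|_1\ge\frac{c-1}{2c}M$. Since $\psi(at)\le a^2\psi(t)$ for $a\ge1$, also $\frac1n\sum_i\hw_i\psi(x_i\tp\delta)\le6\bl M$. This contradicts the lemma, so \eqref{eq:b1} holds.

Now take $d=\est-\beta^*$. Then \eqref{eq:b3} follows from \eqref{eq:basic}, and \eqref{eq:b2} follows from $-V\|d\|_1\le L(\est)-L(\beta^*)\le\lambda\|d\|_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Write $\theta_i=x_i\tp\beta^*$. For every $y_i\ge0$,
\[
\hw_i\ge\frac{r^2\mu_i}{(r+\mu_i)^2}\ge\Big(\frac r{1+r}\Big)^2e^{-|\theta_i|}.
\]
Take $w_i=\bar w=(r/(1+r))^2e^{-t}$ and $\phi_0^2=\bar w\phi^2$. Then \textbf{C4} holds, and $\Lambda=\log(e+R^2/\phi^2)$ does not depend on $t>0$. We have $\log_+^4(w_i/\hw_i)\le(|\theta_i|-t)_+^4\le|\theta_i|^5/t$. Hence \textbf{C3} holds for $t=B^5R^2\Lambda/(c_0\phi^2)$. Define $\bl$ by equality in \eqref{eq:new}. Theorem \ref{thm:main}(i) covers all $\lambda\le\bl$.

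For $\lambda>\bl$, put $d=\est-\beta^*$. Then
\[
-\frac\lambda c\|d\|_1\le L(\est)-L(\beta^*)\le\lambda(\|\beta^*\|_1-\|\est\|_1)\le\lambda(2\|\beta^*\|_1-\|d\|_1).
\]
Thus $\|d\|_1\le\frac{2c}{c-1}\|\beta^*\|_1$, and \eqref{eq:plain} gives $\|\beta^*\|_1\le\sqrt s\,B/\phi$. Since $\sqrt s$ is a constant multiple of $\bl s<\lambda s$, the $\ell_1$ bound follows. The other two bounds follow from it as before. The last assertion is Lemma \ref{lem:lambda}.
\end{proof}

\section{Proof of Lemma \ref{lem:curv}}

In this proof $K$ denotes absolute constants. Put
\[
\rho=\frac sp,\qquad \kappa=\frac{c-1}{2c}-\frac2{1+\gamma}>0,\qquad\eta=\frac\kappa{1000}.
\]
Let $T$ be the set of all $\delta$ with $\|\delta\|_1=M$ such that $\frac1n\sum_iv_i\psi(x_i\tp\delta)\le6\bl M$ for some admissible $v$. This set does not depend on $S$. We must show that $\|\delta_S\|_1<\frac{c-1}{2c}M$ on $T$ whenever $S\notin\cB$ satisfies \textbf{C4}.

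\medskip\noindent\emph{Step 1: scales.}
Let $m_j=s2^{-j}$, and let $J$ be the least $j\ge0$ with $m_j\le k$. For $0\le j\le J$ define
\[
\tau_j=\eta\left\{(j+5)^{-5/4}+(J-j+5)^{-5/4}\right\},\qquad u_j=\frac{\tau_jM}{m_j},
\]
and let $N_j(\delta)$ be the number of $l\in[p]$ with $|\delta_l|>u_j$. We have $\sum_j\tau_j\le6\eta$ and $3/2\le u_{j+1}/u_j\le3$. Summing a geometric series for each coordinate gives
\begin{equation}\label{eq:profile}
\sum_ju_jN_j(\delta)\le3\|\delta\|_1 .
\end{equation}

For $j<J$ we have $m_j\ge j+1$. In case (i), this holds because $j+1\le1+\log_2s\le k<m_j$. In case (ii), \eqref{eq:new} gives $k\ge\sqrt s$, so $j+1\le2^j=s/m_j<m_j$. The definition of $M$ and \eqref{eq:new} also give
\begin{equation}\label{eq:ids}
\frac{\bl m_j}{\phi_0^2M}=c_02^{-j},\qquad RM\le\sqrt{s/\Lambda}.
\end{equation}

For admissible $v$, put $E_t(v)=\{i:w_i>e^tv_i\}$. Markov's inequality gives, for $t>0$,
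\begin{equation}\label{eq:markov}
w(E_t(v))\le\frac{c_0\phi_0^2}{R^2\Lambda t^4}.
\end{equation}
Finally, for any $f\in\mathbb R^n$, $E\subseteq[n]$ and $H>0$,
\begin{equation}\label{eq:split}
\|f\|_w^2\le\frac{1+H}n\sum_{i\notin E}w_i\psi(f_i)+H^2w(E)+\frac1n\sum_{i:|f_i|>H}w_if_i^2 .
\end{equation}

\medskip\noindent\emph{Step 2: nets inside $T$.}
We claim that for each $j<J$ there is a set $\mathcal N_j\subseteq T$ with $|\mathcal N_j|\le\rho^{-4m_j}$, such that every $\delta\in T$ has a representative $\pi^j\in\mathcal N_j$ with
\begin{equation}\label{eq:net}
\|X(\delta-\pi^j)\|_w^2\le\phi_0^2m_ju_j^2,\qquad N_j(\pi^j)\le N_j(\delta).
\end{equation}

Let $q=\lceil m_j/(j+1)\rceil\le2m_j/(j+1)$ and $\sigma^2=R^2M^2/q$. Given $\delta\in T$, consider a random vector equal to $M\,\mathrm{sign}(\delta_l)e_l$ with probability $|\delta_l|/M$, where $e_l$ is the $l$th unit vector. Let $\tilde\delta$ be the average of $q$ independent copies. By Hoeffding's lemma, $x_i\tp(\delta-\tilde\delta)$ is centered and sub-Gaussian with variance proxy $\sigma^2$. Hence $\E\exp\{(x_i\tp(\delta-\tilde\delta))^2/(4\sigma^2)\}\le\sqrt2$. We can therefore assign to $\delta$ one realization $\tilde\delta$ with
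\begin{equation}\label{eq:maurey}
\frac1n\sum_iw_i\exp\left\{\frac{(x_i\tp(\delta-\tilde\delta))^2}{4\sigma^2}\right\}\le\sqrt2\,\bar w .
\end{equation}

Partition $T$ according to the value of $\tilde\delta$. In each nonempty class choose a member that minimizes $N_j$, and let these members form $\mathcal N_j$. This gives the second part of \eqref{eq:net}. Since $q\le p$, $p/q\le4^j/\rho$ and $\rho\le1/9$,
\[
|\mathcal N_j|\le\binom{2p+q-1}q\le\Big(\frac{3ep}q\Big)^q\le\rho^{-(j+2)q}\le\rho^{-4m_j}.
\]

Let $f=X(\delta-\pi^j)$. By convexity and \eqref{eq:maurey} for both vectors,
\[
\frac1n\sum_iw_i\exp\{f_i^2/(16\sigma^2)\}\le\sqrt2\,\bar w .
\]
Put $\Lambda_j=\Lambda+\log(1/c_0)+4\log(j+1)$ and $H^2=32\sigma^2\Lambda_j$. We have $x\le e^{2x-\Lambda_j}$ for $x>\Lambda_j$. Taking $x=f_i^2/(32\sigma^2)$ bounds the last term of \eqref{eq:split} by $46\sigma^2\bar we^{-\Lambda_j}$.

Let $v$ and $v'$ be admissible weights that place $\delta$ and $\pi^j$ in $T$. Take $t=(j+1)/8$ and $E=E_t(v)\cup E_t(v')$. Since $\psi(a+b)\le2\psi(a)+2\psi(b)$,
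\[
\frac1n\sum_{i\notin E}w_i\psi(f_i)\le24e^t\bl M .
\]
Moreover, $\sigma^2\le(j+1)R^2M^2/m_j\le(j+1)2^j/\Lambda$ and $R^2\bar w/\phi_0^2\le e^\Lambda$. Thus \eqref{eq:ids}--\eqref{eq:split} yield
\begin{align*}
\frac{m_j\|f\|_w^2}{\phi_0^2M^2}\le{}&24c_0e^t2^{-j}\left(1+\sqrt{32(j+1)2^j\Lambda_j/\Lambda}\right)\\
&+\frac{64c_0(j+1)\Lambda_j}{t^4\Lambda}+\frac{46c_0}{(j+1)^3}.
\end{align*}
Now $e^t\le K2^{j/5}$ and $\Lambda_j/\Lambda\le K\sqrt{(j+1)/c_0}$. So the right side is at most $K\sqrt{c_0}\,(j+1)^{-5/2}$. This is at most $\tau_j^2$ once $c_0$ is small in terms of $\eta$, which proves \eqref{eq:net}.

\medskip\noindent\emph{Step 3: the coarsest scale.}
We claim that every $\delta\in T$ satisfies
\begin{equation}\label{eq:top}
\|X\delta\|_w^2\le\phi_0^2m_Ju_J^2 .
\end{equation}
Apply \eqref{eq:split} with $f=X\delta$, $H=RM$ and $E=E_t(v)$. The last term vanishes, and we get
\[
\frac{m_J\|X\delta\|_w^2}{\phi_0^2M^2}\le6c_0e^t2^{-J}(1+RM)+\frac{m_JR^2w(E_t(v))}{\phi_0^2}.
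\]
In case (ii), take $t=0$. Then $E_0(v)$ is empty and $2^{-J}RM=m_J/k\le1$, so the right side is at most $12c_0$.

In case (i), take $t=(J+1)/8$. From $s\le2^J\log^4(es)\le K2^J\sqrt s$ we get $\log(es)\le K(J+1)$, and hence $m_J\le K(J+1)^4$. Also, $2^{-J}RM\le2^{-J/2}\sqrt{m_J}$ by \eqref{eq:ids}. Together with \eqref{eq:markov}, this bounds the right side by $Kc_0$.

Since $\tau_J\ge5^{-5/4}\eta$, inequality \eqref{eq:top} holds in both cases for small $c_0$.

\medskip\noindent\emph{Step 4: the exceptional family.}
For $z\in[0,\infty)^p$, say that $S$ is \emph{$j$-light for $z$} if there is $A\subseteq S$ with
\[
|A|\le12m_j\qquad\text{and}\qquad\|z_{S\setminus A}\|_1\le\sqrt\rho\,\|z\|_1 .
\]
This always holds if $z=0$. Otherwise put $d=\lceil12m_j\rceil$, and let $Q(S)$ be the sum of $z_{l_1}\cdots z_{l_d}$ over all ordered $d$-tuples of distinct elements of $S$.

If $S$ is not $j$-light, mass greater than $\sqrt\rho\|z\|_1$ remains after any $d-1$ or fewer of its elements are removed. Summing over $l_d,\dots,l_1$ in turn gives $Q(S)>(\sqrt\rho\|z\|_1)^d$. A uniformly random $S$ contains $d$ given elements with probability at most $\rho^d$, so $\E Q(S)\le(\rho\|z\|_1)^d$. By Markov's inequality, the sets that are not $j$-light for $z$ have density at most $\rho^{d/2}\le\rho^{6m_j}$.

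Let $\cB$ consist of the sets $S$ that, for some $j<J$ and $\pi\in\mathcal N_j$, fail to be $j$-light for at least one of the two vectors
\[
(|\pi_l|)_{l\in[p]},\qquad(1\{|\pi_l|>u_j\})_{l\in[p]} .
\]
If $s\le k$, then $J=0$ and $\cB$ is empty. Otherwise, $m_j>(J-j)k$ for $j<J$, and $k\ge1$. So the density of $\cB$ is at most
\[
2\sum_{j<J}\rho^{-4m_j}\rho^{6m_j}\le2\sum_{i\ge1}\rho^{2ik}\le\rho^k .
\]

\medskip\noindent\emph{Step 5: the mass on $S$.}
Let $S\notin\cB$ satisfy \textbf{C4}. Suppose that some $\delta\in T$ has $\|\delta_S\|_1\ge\frac{c-1}{2c}M$. Then $\delta\in\mathcal C_S$. We group the coordinates in $S$ by size, and call the sum of $|\delta_l|$ over a group its mass.

By \textbf{C4} and \eqref{eq:top}, the coordinates with $|\delta_l|>2u_J$ have mass at most
\begin{equation}\label{eq:large}
\|\delta_S\|_2^2/(2u_J)\le\tau_JM .
\end{equation}

Next let $j<J$ be such that $\delta-\pi^j\in\mathcal C_S$. By \textbf{C4} and \eqref{eq:net}, at most $m_j$ indices in $S$ have $|\delta_l-\pi^j_l|>u_j$. By lightness and \eqref{eq:net}, at most $12m_j+\sqrt\rho N_j(\delta)$ indices in $S$ have $|\pi^j_l|>u_j$. Hence the coordinates with $2u_j<|\delta_l|\le2u_{j+1}$ have mass at most
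\begin{equation}\label{eq:middle}
6u_j\big(13m_j+\sqrt\rho N_j(\delta)\big)=78\tau_jM+6\sqrt\rho\,u_jN_j(\delta).
\end{equation}
If this applies to every $j<J$, only the coordinates with $|\delta_l|\le2u_0$ remain. Their mass is at most $2su_0=2\tau_0M$.

Otherwise, let $j<J$ be the largest index with $\delta-\pi^j\notin\mathcal C_S$, and use \eqref{eq:middle} for the larger indices. The remaining coordinates have $|\delta_l|\le2u_{j+1}\le6u_j$. Since $\delta-\pi^j$ is outside the cone, $\|(\delta-\pi^j)_S\|_1\le2M/(1+\gamma)$. Let $A$ be the set given by lightness for $(|\pi^j_l|)_l$. The remaining mass is at most
\[
6u_j|A|+\|\pi^j_{S\setminus A}\|_1+\|(\delta-\pi^j)_S\|_1\le\Big(72\tau_j+\sqrt\rho+\frac2{1+\gamma}\Big)M .
\]

In either case, adding \eqref{eq:large} and \eqref{eq:middle} and using \eqref{eq:profile} gives
\[
\frac{\|\delta_S\|_1}M\le\frac2{1+\gamma}+80\sum_j\tau_j+19\sqrt\rho\le\frac2{1+\gamma}+0.48\kappa+19\sqrt{c_0}.
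\]
For $19\sqrt{c_0}\le\kappa/2$, this is less than $\frac{c-1}{2c}$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:lambda}}

Put $b_i=\mu_i/(r+\mu_i)$ and $\xi_i=(1-b_i)(\mu_i-y_i)$, so that $\nabla L(\beta^*)=\frac1n\sum_i\xi_ix_i$. For $t<-\log b_i$,
\[
\log\E e^{ty_i}=r\sum_{l\ge1}b_i^l(e^{tl}-1)/l .
\]
Hence, for $d\ge2$, the $d$th cumulant of $y_i$ is
\[
r\sum_{l\ge1}l^{d-1}b_i^l\le r\sum_{l\ge1}l(l+1)\cdots(l+d-2)\,b_i^l=\frac{(d-1)!\,rb_i}{(1-b_i)^d}.
\]
As $1-b_i\le-\log b_i$, it follows that $\log\E e^{t\xi_i}\le rt^2/\{2(1-|t|)\}$ for $|t|<1$. So $\sum_ix_{ij}\xi_i$ is sub-gamma with variance factor $nrR^2$ and scale $R$. By the sub-gamma tail bound \citep[Section 2.4]{BLM}, its absolute value exceeds $R\sqrt{2nrx}+Rx$ with probability at most $2e^{-x}$. Take $x=\log(2p/\alpha)$ and sum over $j\in[p]$. \qed

\section{Proofs of Propositions \ref{prop:sharp} and \ref{prop:signs}}

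Both proofs use the optimality condition $\nabla L(\est)=-\lambda z$, where $\|z\|_\infty\le1$ and $z_j=\mathrm{sign}(\est_j)$ if $\est_j\ne0$. For $r=1$ we have $g_i'(t)=1-(1+y_i)G(t)\in(-y_i,1)$, where $G(t)=1/(1+e^t)$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The first assertion follows from $X\tp X=nI$. Let $d$ be the least power of two with $d\ge2+1/\lambda$. Then $d\le6/\lambda\le s/2$. The supports containing $[d]$ have density at least $(s/(2p))^d\ge(s/p)^{12/\lambda}$.

On such a support, put $\beta_1^*=sb$ and $\beta_j^*=-b$ for the other $j\in S$. The first column is constant, so $\mu_i\ge e^b$. For $y_i=\lceil\mu_i\rceil$ this gives $\hw_i\ge1/2$ and $V\le e^{-b}$.

The sum of the first $d$ columns equals $d$ on $n/d$ rows and $0$ on the others. Since $g_i'<1$, for any responses we have $\sum_{j\le d}\partial_jL(\est)<1$. If $\est_j\beta_j^*>0$ for all $j\le d$, the optimality condition makes this sum equal to $\lambda(d-2)\ge1$. Hence some $j\le d$ has $\est_j\beta^*_j\le0$, and $|\est_j-\beta_j^*|\ge b$.
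\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:signs}]
We may discard the zero columns. The Gram matrix is $I+a^2\one\one\tp$, we have $a\to0$, and $\E|x_i\tp\beta^*|^5$ is bounded by Khintchine's inequality. With Markov's inequality, this proves the assertions about \textbf{C2} and \eqref{eq:plain}. The choice of $m$ gives
\[
\lambda s\to\infty,\qquad\lambda^2s^{3/2}\to0,\qquad m^{-1/2}=o(\lambda\sqrt s).
\]

Fix $K>0$. All estimates below are on the event $\|\est-\beta^*\|_1\le K\lambda s$, and we show that its probability tends to zero. On this event $z$ differs from $\epsilon$ in at most $K\lambda s^{3/2}$ places. Therefore $\|z-\epsilon\|_2=o(\sqrt s)$ and $\lambda\one\tp z=o_P(1)$. Also,
\[
\omega:=|a\one\tp\beta^*|+|a\one\tp\est|=O_P(\sqrt\lambda)=o_P(\lambda\sqrt s).
\]

Let $F_l^\pm$ and $\xi_l^\pm$ be the averages of $g_i'(x_i\tp\est)$ and $g_i'(x_i\tp\beta^*)$ over the $m$ rows equal to $\pm h_l+a\one$. Given $\epsilon$, each $\xi_l^\pm$ is centered with variance at most $1/m$. Put $D_l=F_l^+-F_l^-$ and $U_l=F_l^++F_l^-$. Multiplying the optimality condition by each $h_l$ gives
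\begin{equation}\label{eq:kkt}
D_l=-2\lambda h_l\tp z\quad(l\ge2),\qquad D_1+a\sum_{l=1}^sU_l=-2\lambda\one\tp z=o_P(1).
\end{equation}

Let $G_l^\pm$ and $\widehat G_l^\pm$ be the values of $G$ at the true and the fitted predictor of the same rows. The formula for $g_i'$ gives
\[
G_l^\pm F_l^\pm=G_l^\pm-\widehat G_l^\pm+\widehat G_l^\pm\xi_l^\pm .
\]
Put $\theta_l=h_l\tp\beta^*$. Both $G_l^++G_l^-$ and $\widehat G_l^++\widehat G_l^-$ equal $1+O(\omega)$, and $G_l^--G_l^+=\tanh(\theta_l/2)+O(\omega)$. Adding the two identities, we obtain for $\omega\le1$ and uniformly in $l$,
\[
U_l=D_l\tanh(\theta_l/2)+O\big((1+|D_l|)\omega+|\xi_l^+|+|\xi_l^-|\big).
\]
By orthogonality and Cauchy--Schwarz, $\sum_{l\ge2}|D_l|\le2\lambda s^{3/2}=o(s)$ and $\sum_l|h_l\tp(z-\epsilon)|=o(s^{3/2})$. Since $h_l\tp\epsilon=\sqrt s\,\theta_l$, it follows that
\[
\sum_{l\ge2}U_l=-2\lambda s^{3/2}\big(Z+o_P(1)\big),\qquad Z=\frac1s\sum_{l=1}^s\theta_l\tanh(\theta_l/2).
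\]

We have $\frac1s\sum_l\theta_l^2=1$ and $\theta^3\coth(\theta/2)\le2\theta^2+|\theta|^3$. Cauchy--Schwarz then gives $1/Z\le2+\frac1s\sum_l|\theta_l|^3=O_P(1)$. Finally, $D_1+aU_1\le2+\bar y=O_P(1)$, where $\bar y$ is the mean response on the rows $-h_1+a\one$. Thus
\[
D_1+a\sum_{l=1}^sU_l\le O_P(1)-2\sqrt{\lambda s}\,\big(Z+o_P(1)\big).
\]
The right side tends to $-\infty$ in probability. In view of \eqref{eq:kkt}, the event $\|\est-\beta^*\|_1\le K\lambda s$ has probability tending to zero.
\end{proof}

\end{document}
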